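# A UNIVERSAL FOURTH-ROOT LAW FOR THE DRIFT OF SGD IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient descent (SGD) can keep moving the weights of a deep linear network after its function has stopped changing. For aligned Gaussian data without label noise, and with decoupled modes, the output layer is known to grow as $\tau^{1/4}$, where $\tau=\eta^2t$ after $t$ steps of size $\eta$. We ask which other growth laws for the weight norm the data can produce. We first prove a deterministic speed limit. For any loss, width, batch size and sample order, the layers are $O((1+\tau)^{1/4})$ for order $\eta^{-2L/(L-1)}$ steps at depth $L$, provided that the function and its loss gradient stay bounded. We then study the gradient flow of the gradient noise, which is the small-step limit of SGD with random reshuffling. For every data distribution with finite fourth moments, either all its trajectories converge, or all satisfy $\|W\|^4\sim2\kappa\tau$ with the same constant $\kappa>0$. Two Schur complements decide which case occurs, and $\kappa$ has a variational formula that we evaluate for regular data. On $n>d$ noisy Gaussian samples in dimension $d$, the flow of a width-$q$ network diverges exactly when $n<d+q$. Sharpness has no universal exponent. In the divergent case it lies between $\tau^{1/[2(L-1)]}$ and $\tau^{(L-1)/2}$, and both rates occur.

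## 1 INTRODUCTION

A deep linear network (DLN) represents each of its functions in many ways, and the optimizer decides among them. Gradient flow keeps the differences between the Gram matrices of adjacent layers fixed (Du et al., 2018; Arora et al., 2018). SGD changes these imbalances slowly, in a direction that reduces the gradient noise (Kunin et al., 2021; Ziyin et al., 2024). If the noise has no minimizer among the parametrizations of the learned function, the weights can drift to infinity.

Anonymous (2026) computes such a drift at the saddles of a DLN trained without label noise. The output-layer singular values grow as $\tau^{1/4}$ at every depth. The computation assumes Gaussian inputs, covariances aligned with the teacher, and decoupled modes. Under these assumptions only one imbalance moves, and the exponent comes from a scalar equation.

We ask whether the exponent belongs to these data or to the architecture. *Can other data make the weights grow faster than a fourth root, or diverge more slowly?*

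For general data all imbalances move, and the matrices involved do not commute. The direct estimate of the drift, by the squared norm of the gradient, allows exponential growth at depth two and blow-up in finite slow time at larger depths. General data are also the usual case in offline training. The residuals on a finite training set are neither aligned with the teacher nor independent of the inputs, even when the set is drawn from a Gaussian model.

We prove the following results.

- **The fourth root is a speed limit** (Section 3). An exact identity shows that, to leading order in $\eta$, the squared imbalance grows at a rate bounded by the function and its loss gradient alone. This gives a pathwise bound for SGD with no distributional assumption.
- **The drift converges or attains the fourth root** (Section 4). For the gradient flow of the noise we give a necessary and sufficient condition for convergence. When it fails, $\|W\|^4/\tau$ has a positive limit that does not depend on the starting point.
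- **For regular data the law has a closed matrix form** (Section 4). The matrix $(W_LW_L^\top)^2/(2\tau)$ converges to a Schur complement. This yields an exact sample-size threshold for the existence of a noise equilibrium.
- **The aligned Gaussian drift sharpens the network as slowly as any divergent drift can** (Section 4). A training set of $2L$ points attains the fastest possible rate, whose exponent is $(L-1)^2$ times larger.

## 2 RELATED WORK

**Unbounded drift.** The closest works are Anonymous (2026) and Pashakhanloo & Zavatone-Veth (2026). The latter study two-layer undercomplete linear autoencoders and allow non-Gaussian inputs. They solve their effective dynamics when the initial Gram matrix commutes with a fourth-moment matrix, and also obtain a fourth root. In both divergent settings the error reaches only the last layer. We allow it to reach every layer and to depend on the input in any way, and we assume no commutation.

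**Noise equilibria.** Ziyin et al. (2024) show that each one-parameter rescaling has an equilibrium, possibly at infinity, and compute equilibria of DLNs. Xu et al. (2026) and Arditi et al. (2026) describe how the minimizers of the noise depend on the label-noise covariance. That reshuffled SGD descends the gradient noise is due to Smith et al. (2021); see also Beneventano (2023). Li et al. (2022) give the slow limit under independent sampling. We determine when a minimizer exists for arbitrary data, and what the flow does in each case.

**Bounds on the imbalance.** Convergence proofs for gradient descent usually control the imbalance by summing squared step lengths (Du et al., 2018; Arora et al., 2019). This works when the steps decay, but SGD with a constant step size and a nonzero residual has no such decay. Discrete steps are also known to reduce imbalance in some factorization problems and in scalar networks (Wang et al., 2022; Kreisler et al., 2023). Lemma 3.1 separates a reducing part from an increasing part at any depth and width.

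**Gradient flows that escape to infinity.** We use the convexity of squared norms along group orbits (Kempf & Ness, 1979). It has been applied to balancedness in DLNs (Lindsey & Menon, 2025) and to sample-size thresholds in statistics (Améndola et al., 2021). Escape is understood for convex functions on Euclidean space (Ji et al., 2020) and on Hadamard manifolds (Hirai & Sakabe, 2024). Those results do not apply here, because our flow uses one metric and the noise is convex in another. Steps 3 and 4 of Appendix C.2 adapt the method of Kurdyka et al. (2000) for Thom's gradient conjecture; see Grandjean (2007) for a version at infinity. That method does not identify the exponent or the constant. We obtain the exponent from the speed limit and the constant from convexity.

## 3 NO DATA MAKE THE LAYERS GROW FASTER THAN A FOURTH ROOT

**Setup.** Let $L\ge2$, $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ and $M=W_L\cdots W_1$. Following Anonymous (2026), write
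$$P_\ell=W_\ell\cdots W_1,\qquad S_\ell=W_L\cdots W_{\ell+1},\qquad C_\ell=W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1},$$
with $P_0=I$ and $S_L=I$. Unmarked norms and inner products are Frobenius. For tuples such as $W=(W_\ell)$ and $C=(C_\ell)$, inner products and squared norms are summed over $\ell$.

If a loss has gradient $G$ with respect to $M$, its gradient with respect to $W_\ell$ is $g_\ell=S_\ell^\top GP_{\ell-1}^\top$. The matrices $N_\ell=S_\ell^\top GP_\ell^\top$ satisfy
$$g_\ell W_\ell^\top=N_\ell,\qquad W_\ell^\top g_\ell=N_{\ell-1}.\tag{1}$$
Consequently a step $W\mapsto W-\eta g$ changes $C_\ell$ by exactly $\eta^2f_\ell$, where $f_\ell=g_\ell g_\ell^\top-g_{\ell+1}^\top g_{\ell+1}$.

**An identity for the imbalance.** The increment $f$ can be very large when the layers are unbalanced. Its inner product with $C$, however, has an upper bound that does not involve the parametrization.

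**Lemma 3.1.** *For all weights $W$ and all matrices $G$,*
$$\langle C,f\rangle=\|M^\top G\|^2+\|GM^\top\|^2-\|N_1\|^2-\|N_{L-1}\|^2-\sum_{\ell=1}^{L-1}\|W_{\ell+1}g_\ell-g_{\ell+1}W_\ell\|^2.\tag{2}$$

**The speed limit.** In the next result the matrices $G_s$ are arbitrary. They may come from any loss and any minibatches, including ones chosen by an adversary. The proofs are in Appendix A.

**Theorem 3.2.** *Let $W^{(s+1)}=W^{(s)}-\eta g^{(s)}$, where $g^{(s)}$ is formed from $W^{(s)}$ and $G_s$, and let $M_s$ be the end-to-end map of $W^{(s)}$. Then*
$$\|C^{(s+1)}\|^2-\|C^{(s)}\|^2\le2\eta^2\big(\|M_s^\top G_s\|^2+\|G_sM_s^\top\|^2\big)+2\eta^4\sum_\ell\|g^{(s)}_\ell\|^4.\tag{3}$$
*Suppose that $\|C^{(0)}\|$, $\|M_s\|_{\rm op}$ and $\|G_s\|$ are at most $b$ for $s\le t$, where $b\ge1$. Put*
$$w=2Lb\,(1+\eta^2t)^{1/4}.$$
*If $\eta\,w^{2(L-1)}\le(2L)^{-1/2}$, then $\|W^{(t)}_\ell\|_{\rm op}\le w$ for every $\ell$.*

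The bound does not depend on the widths. For fixed $L$ and $b$, the condition on $\eta$ holds for order $\eta^{-2L/(L-1)}$ steps. The tangent kernel $G\mapsto\sum_\ell S_\ell S_\ell^\top GP_{\ell-1}^\top P_{\ell-1}$ has norm at most $Lw^{2(L-1)}$. No sequence of samples satisfying the hypotheses can therefore bring it to the stability scale $1/\eta$ in $o(\eta^{-2L/(L-1)})$ steps.

## 4 THE DRIFT EITHER CONVERGES OR FOLLOWS THE FOURTH-ROOT LAW

**Setup.** Let $(x,y)$ have any distribution with finite fourth moments, for instance the uniform distribution on a training set. Let $A$ be the map that the network has learned, of rank $q\ge1$, and let $e=Ax-y$ be the residual. We take all hidden widths equal to $q$. This includes wider networks whose remaining units have zero weights, since SGD keeps those weights at zero.

The parametrizations of $A$ form a smooth manifold $\mathcal M=\{W:M=A\}$. On it, the square loss has $G=ex^\top$, and the gradient noise is
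$$\Phi(W)=\mathbb E\|g\|^2=\sum_{\ell=1}^L\mathbb E\big[\|S_\ell^\top e\|^2\,\|P_{\ell-1}x\|^2\big].$$
Write $\Phi_*=\inf_{\mathcal M}\Phi$. A *noise equilibrium* is a point at which $F=\mathbb Ef$ vanishes, or equivalently a minimizer of $\Phi$ (Appendix B.1). We study the flow
$$\frac{dW}{d\tau}=-\frac14\operatorname{grad}_{\mathcal M}\Phi(W)\tag{4}$$
in the metric induced by the Euclidean metric on the weights. Its solutions exist for all $\tau\ge0$ and satisfy $dC/d\tau=F$.

**SGD follows the flow.** For aligned Gaussian data, flipping the sign of one mode in all layers preserves $\Phi$. The decoupled networks are then invariant under (4), and on them (4) is the flow that Anonymous (2026) derives for online SGD. For arbitrary training sets, (4) describes SGD with batch size one and a fresh uniform permutation in each epoch. The following is a pathwise form of the calculation of Smith et al. (2021), proved in Appendix E.

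**Proposition 4.1.** *Fix a finite training set with $\Sigma_x=\mathbb E[xx^\top]\succ0$ and least-squares solution $\hat A$. Suppose that the singular values of $\hat A\Sigma_x^{1/2}$, padded with zeros, satisfy $\sigma_q>\sigma_{q+1}$. Let $A$ be the best fit of rank $q$. Start reshuffled SGD and the flow at the same point of $\mathcal M$. For every $T>0$ and all sufficiently small $\eta$, with probability at least $1-\eta$,*
$$\max_{t\le T/\eta^2}\|W^{(t)}-W(\eta^2t)\|=O\big(\eta\sqrt{\log(1/\eta)}\big).$$

**Two Schur complements.** For $\Sigma\succeq0$ and a subspace $\mathcal V$, let $[\Sigma]_{\mathcal V}$ be the largest positive semidefinite matrix that is $\preceq\Sigma$ and has range in $\mathcal V$. It is the Schur complement of $\Sigma$ onto $\mathcal V$, and its range is $\mathcal V\cap\operatorname{range}\Sigma$ (Anderson & Trapp, 1975). Define
$$\mathcal Y=\{u:\ u^\top e=0\text{ a.s. on }\{Ax\ne0\}\},\qquad\mathcal X=\{v:\ v^\top x=0\text{ a.s. on }\{A^\top e\neq0\}\}.$$
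If $L=2$, replace the two events by $\{x\ne0\}$ and $\{e\neq0\}$. Set
$$D_{\rm out}=\Big[\mathbb E\,\|e\|^2(Ax)(Ax)^\top\Big]_{\mathcal Y},\qquad D_{\rm in}=\Big[\mathbb E\,\|x\|^2(A^\top e)(A^\top e)^\top\Big]_{\mathcal X}.\tag{5}$$
Thus $D_{\rm out}$ is the error-weighted second moment of the error-free outputs, after they have been regressed on the other outputs. The matrix $D_{\rm in}$ is its counterpart for the backward pass.

**The dichotomy.** Our main result is proved in Appendices B and C.

**Theorem 4.2.** *For every depth $L\ge2$ and every data distribution as above, the following hold.*

*(a) If $D_{\rm out}=0$ and $D_{\rm in}=0$, every solution of (4) converges to a noise equilibrium.*

*(b) Otherwise there is no noise equilibrium, the constant*
$$\kappa=\liminf_{W\in\mathcal M,\ \|W\|\to\infty}\|W\|^2\,\big(\Phi(W)-\Phi_*\big)\tag{6}$$
*is positive and finite, and every solution of (4) satisfies*
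$$\|W(\tau)\|\sim(2\kappa\tau)^{1/4},\qquad\Phi(W(\tau))-\Phi_*\sim\Big(\frac{\kappa}{2\tau}\Big)^{1/2}\qquad(\tau\to\infty).\tag{7}$$
*Moreover, $\|W_L\|\asymp\tau^{1/4}$ if $D_{\rm out}\ne0$, and $\|W_1\|\asymp\tau^{1/4}$ if $D_{\rm in}\ne0$.*

In particular, the weight norm never diverges logarithmically or with an exponent other than $1/4$. By (6) and (7), a divergent trajectory has asymptotically the least excess noise among all parametrizations of the same norm.

**A closed form.** Let $\bar e$ be the orthogonal projection of $e$ onto the range of $A$. Let $\mathcal N$ be the range of $\mathbb E[\|x\|^2\bar e\bar e^\top]$, and let $\bar y$ be the orthogonal projection of $Ax$ onto $\mathcal N$. We call the data *regular* if both $\mathbb E[\|\bar y\|^2\bar e\bar e^\top]$ and $\mathbb E[\|\bar e\|^2\bar y\bar y^\top]$ are positive definite on $\mathcal N$.

The data are regular when $A^\top e=0$, as at a saddle without label noise. They are also regular when $\Sigma_x\succ0$ and $\bar e$ is independent of $x$, whatever the rank and orientation of its covariance.

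**Theorem 4.3.** *If the data are regular and $D_{\rm out}\neq0$, then $\kappa=(\operatorname{tr}D_{\rm out}^{1/2})^2$, and every solution of (4) satisfies*
$$\frac{(W_LW_L^\top)^2}{2\tau}\longrightarrow D_{\rm out},\qquad\|W_\ell\|=o(\tau^{1/4})\quad(\ell<L).\tag{8}$$

In the noiseless setting and notation of Anonymous (2026), the nonzero eigenvalues of $D_{\rm out}$ are $\lambda_is_i^2\operatorname{tr}\Gamma_q$. Hence (8) recovers their law and extends it to starting points with coupled modes. More generally, if $A^\top e=0$, then (8) gives $\|C\|^2\sim2\tau\,\mathbb E\|GM^\top\|^2$, while $M^\top G=0$. The flow then attains the leading term of (3), including its constant.

**A sample-size threshold.** Label noise of full rank gives an equilibrium for the population. A finite training set can still fail to have one, because the fit absorbs part of the noise.

**Corollary 4.4.** *Let $q\le\min(d_0,d_L)$. Draw $n>d_0$ independent samples from any linear teacher, with nondegenerate Gaussian inputs and independent, centered, nondegenerate Gaussian label noise. Let $A$ be the best fit of rank $q$ to these samples. Almost surely, Proposition 4.1 applies and the following hold for the flow of the training set.*

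- *If $n\ge d_0+q$, every solution converges.*
- *If $n<d_0+q$, every solution satisfies (8), and exactly $d_0+q-n$ singular values of $W_L$ are of order $\tau^{1/4}$.*

**Sharpening.** The trace of the Hessian of the square loss is
$$h(W)=\sum_\ell\|S_\ell\|^2\operatorname{tr}(P_{\ell-1}\Sigma_xP_{\ell-1}^\top).$$
It involves products of layers, so its exponent depends on how many layers grow together.

**Proposition 4.5.** *Suppose that $\Sigma_x\succ0$. In case (b) of Theorem 4.2, every solution satisfies, for some $c,c'>0$ and all large $\tau$,*
$$c\,\tau^{1/[2(L-1)]}\le h(W(\tau))\le c'\,\tau^{(L-1)/2}.\tag{9}$$
*The noiseless solutions of Anonymous (2026) with balanced earlier layers attain the lower rate. For the upper rate, let all dimensions equal $L$, let $u_1,\dots,u_L$ be the standard basis, and put $u_{L+1}=0$. On the $2L$ samples*
$$x=u_i,\qquad y=u_i\pm u_{i+1}\qquad(1\le i\le L),\tag{10}$$
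*whose least-squares fit is $A=I$, every solution has $h\asymp\tau^{(L-1)/2}$ and $\|W_\ell\|\asymp\tau^{1/4}$ for all $\ell$.*

Theorem 4.3, Corollary 4.4 and Proposition 4.5 are proved in Appendix D. Example (10) also shows that regularity cannot be dropped from Theorem 4.3.

## 5 DISCUSSION

The exponent $1/4$ comes from two facts about the architecture. The squared imbalance, which is quartic in the weights, can grow only linearly in $\tau$. When there is no equilibrium, the excess noise is at least of order $\|W\|^{-2}$, so the flow can keep reducing it only by growing at that maximal rate.

**What the data decide.** The data determine whether the drift diverges, the constant $\kappa$, and which layers carry the growth. The last of these controls the curvature. Depth slows the sharpening for aligned Gaussian data and accelerates it for (10), where each input produces errors in the next output. Two runs with the same growth exponent for the weight norm can therefore sharpen at very different rates.

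**Limitations.** Theorem 3.2 concerns the actual iterates under any sampling rule, but it assumes that the function and its loss gradient stay bounded. Section 4 concerns the flow (4), and describes SGD when $\eta\to0$ is taken before $\tau\to\infty$. For general data we identify (4) with reshuffled SGD only. Under independent sampling the slow limit need not be this gradient flow, and we claim only the speed limit. Section 4 also assumes that surplus hidden units have zero weights, so it does not describe the escape from a saddle. We do not treat weight decay, and we report no experiments.

**Future work.** The flow suggests that SGD on (10) reaches the stability scale after order $\eta^{-2L/(L-1)}$ steps. Proving this would show that the horizon in Theorem 3.2 is optimal. It also remains to determine which sharpening exponents between the two ends of (9) occur.

## AI USE STATEMENT

The results, proofs and text were produced by Claude. The proofs have not been formally verified.

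## REFERENCES

Carlos Améndola, Kathlén Kohn, Philipp Reichenbach, and Anna Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM Journal on Applied Algebra and Geometry*, 2021.

William N. Anderson and George E. Trapp. Shorted operators II. *SIAM Journal on Applied Mathematics*, 1975.

Anonymous. SGD-induced parameter drift in the saddle-to-saddle dynamics of deep linear networks. Under review at ICLR 2027, 2026.

Andy Arditi, Weian Xie, David Bau, and Liu Ziyin. Learning the identity: A case study of how SGD selects among functional decompositions. *arXiv:2610.00615*, 2026.

Sanjeev Arora, Nadav Cohen, and Elad Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *ICML*, 2018.

Sanjeev Arora, Nadav Cohen, Noah Golowich, and Wei Hu. A convergence analysis of gradient descent for deep linear neural networks. In *ICLR*, 2019.

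Pierfrancesco Beneventano. On the trajectories of SGD without replacement. *arXiv:2312.16143*, 2023.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

Vincent Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *Journal of Differential Equations*, 2007.

Hiroshi Hirai and Keiya Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In *FOCS*, 2024.

Ziwei Ji, Miroslav Dudík, Robert E. Schapire, and Matus Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

George Kempf and Linda Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732. Springer, 1979.

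Itai Kreisler, Mor Shpigel Nacson, Daniel Soudry, and Yair Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. In *ICML*, 2023.

Daniel Kunin, Javier Sagastuy-Brena, Surya Ganguli, Daniel L. K. Yamins, and Hidenori Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In *ICLR*, 2021.

Krzysztof Kurdyka, Tadeusz Mostowski, and Adam Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 2000.

Zhiyuan Li, Tianhao Wang, and Sanjeev Arora. What happens after SGD reaches zero loss? A mathematical framework. In *ICLR*, 2022.

Kathryn Lindsey and Govind Menon. Regularization implies balancedness in the deep linear network. arXiv preprint, 2025.

Farhad Pashakhanloo and Jacob A. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. *arXiv:2610.03640*, 2026.

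Samuel L. Smith, Benoit Dherin, David G. T. Barrett, and Soham De. On the origin of implicit regularization in stochastic gradient descent. In *ICLR*, 2021.

Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Yuqing Wang, Minshuo Chen, Tuo Zhao, and Molei Tao. Large learning rate tames homogeneity: Convergence and balancing effect. In *ICLR*, 2022.

Yizhou Xu, Pierfrancesco Beneventano, Isaac Chuang, and Liu Ziyin. Does SGD seek flatness or sharpness? An exactly solvable model. *arXiv:2602.05065*, 2026.

Liu Ziyin, Mingze Wang, Hongchao Li, and Lei Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. In *NeurIPS*, 2024.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.1

Expanding the inner product and using (1) gives
$$\langle C_\ell,f_\ell\rangle=\|N_{\ell-1}\|^2+\|N_{\ell+1}\|^2-\|W_{\ell+1}g_\ell\|^2-\|g_{\ell+1}W_\ell\|^2.$$
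Again by (1),
$$\langle W_{\ell+1}g_\ell,\,g_{\ell+1}W_\ell\rangle=\langle g_\ell W_\ell^\top,\,W_{\ell+1}^\top g_{\ell+1}\rangle=\|N_\ell\|^2.$$
Completing the square, we obtain
$$\langle C_\ell,f_\ell\rangle=\|N_{\ell-1}\|^2-2\|N_\ell\|^2+\|N_{\ell+1}\|^2-\|W_{\ell+1}g_\ell-g_{\ell+1}W_\ell\|^2.$$
The second differences telescope over $1\le\ell<L$. Since $N_0=M^\top G$ and $N_L=GM^\top$, the sum is (2). ∎

### A.2 The function and the imbalance control the layers

We use a variant of an estimate of Arora et al. (2019):
$$m:=\max_\ell\|W_\ell\|_{\rm op}^2\le\|M\|_{\rm op}^{2/L}+\tfrac32L^2\|C\|.\tag{A.1}$$
To prove it, put $\nu=\|C\|$. The $\ell$th powers of $W_\ell W_\ell^\top$ and $W_{\ell+1}^\top W_{\ell+1}$ differ by at most $\ell\nu m^{\ell-1}$ in operator norm. Multiplying by $W_{\ell+1}$ on the left and by its transpose on the right, we get by induction
$$\|P_\ell P_\ell^\top-(W_\ell W_\ell^\top)^\ell\|_{\rm op}\le\tbinom\ell2\nu m^{\ell-1}.$$
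Also $\|W_L\|_{\rm op}^2\ge m-(L-1)\nu$, so $\|W_L\|_{\rm op}^{2L}\ge m^L-L(L-1)\nu m^{L-1}$. Taking $\ell=L$ gives
$$m^L\le\|M\|_{\rm op}^2+\tfrac32L^2\nu m^{L-1}.$$
If $m>\|M\|_{\rm op}^{2/L}$, dividing by $m^{L-1}$ gives (A.1). Otherwise (A.1) is immediate.

### A.3 Proof of Theorem 3.2

Each $f_\ell$ is a difference of positive semidefinite matrices, so $\|f_\ell\|^2\le\|g_\ell\|^4+\|g_{\ell+1}\|^4$. Expanding $\|C+\eta^2f\|^2$ and applying Lemma 3.1 gives (3).

We show by induction that $\|C^{(s)}\|^2\le5b^4(1+\eta^2s)$ for $s\le t$. This holds at $s=0$. If it holds at $s$, then (A.1) gives
$$\max_\ell\|W_\ell^{(s)}\|_{\rm op}^2\le b^2+\tfrac{3\sqrt5}{2}L^2b^2\sqrt{1+\eta^2s}\le w^2.\tag{A.2}$$
Hence $\|g^{(s)}_\ell\|\le bw^{L-1}$. The right-hand side of (3) is then at most
$$4b^4\eta^2+2Lb^4\eta^4w^{4(L-1)}\le5b^4\eta^2,$$
which completes the induction. The theorem is (A.2) at $s=t$. ∎

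## B THE NOISE ON THE MANIFOLD OF PARAMETRIZATIONS

From now on $\Psi=\|W\|^2$ and $\Delta=\Phi-\Phi_*$, and dots denote derivatives in $\tau$. The letter $c$ denotes positive constants that may change from line to line. Constants may depend on the data, the architecture and, along a solution, its starting point.

### B.1 Coordinates and convexity

Write $A=UV$, where $U$ has $q$ orthonormal columns. For $W\in\mathcal M$ and $1\le\ell<L$, the product $S_\ell P_\ell=A$ is a rank factorization. Hence $P_\ell=H_\ell V$ and $S_\ell=UH_\ell^{-1}$ for a unique invertible $H_\ell$, and
$$W_1=H_1V,\qquad W_\ell=H_\ell H_{\ell-1}^{-1}\quad(1<\ell<L),\qquad W_L=UH_{L-1}^{-1}.$$
Both $H_\ell=P_\ell V^+$ and $H_\ell^{-1}=U^\top S_\ell$ are polynomial in $W$. Thus $\mathcal M$ is a closed algebraic submanifold, diffeomorphic to $GL(q)^{L-1}$. With $\xi=Vx$ and $\epsilon=U^\top e$,
$$\Phi=\mathbb E\Big[\|x\|^2\|H_1^{-\top}\epsilon\|^2+\sum_{\ell=2}^{L-1}\|H_{\ell-1}\xi\|^2\|H_\ell^{-\top}\epsilon\|^2+\|H_{L-1}\xi\|^2\|e\|^2\Big].\tag{B.1}$$

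A tuple $Q\in GL(q)^{L-1}$ acts on $\mathcal M$ by $H_\ell\mapsto Q_\ell H_\ell$. It sends $g_\ell$ to $Q_\ell^{-\top}g_\ell Q_{\ell-1}^\top$, where $Q_0$ and $Q_L$ are identities. Orthogonal tuples preserve $\Phi$, $\Psi$ and $\|F\|$.

Let $K$ be a tuple of symmetric matrices, with $K_0=0$ and $K_L=0$. The curve $s\mapsto e^{sK}W$ has tangent $T_K=(K_\ell W_\ell-W_\ell K_{\ell-1})_\ell$ at $s=0$. Direct calculation gives
$$\|T_K\|\le2\|K\|\|W\|,\qquad D\Phi[T_K]=-2\langle K,F\rangle,\qquad\nabla\langle K,C\rangle=2T_K.\tag{B.2}$$
We use two properties of these curves.

**(Convexity)** In eigenbases of the $K_\ell$, each entry of $W_\ell$ and of $g_\ell$ is multiplied by an exponential in $s$. Hence $\Phi(e^{sK}W)$ and $\Psi(e^{sK}W)$ are finite sums $\sum_ja_je^{\gamma_js}$ with $a_j\ge0$ and $|\gamma_j|\le4\|K\|$. In particular, they are convex in $s$.

**(Distance)** Let $W,W'\in\mathcal M$ have norms at most $R$, where $R\ge2$. The polar decompositions $H'_\ell H_\ell^{-1}=O_\ell e^{K_\ell}$ give a $K$ such that $e^KW$ and $W'$ have the same values of $\Phi$ and $\Psi$. These matrices and their inverses are polynomially bounded in $R$, so $\|K\|=O(\log R)$.

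It follows that $F=0$ exactly at the minimizers of $\Phi$.

Along (4), equation (B.2) gives $\frac d{d\tau}\langle K,C\rangle=\langle K,F\rangle$ for all $K$, so $\dot C=F$. By Lemma 3.1,
$$\frac d{d\tau}\|C\|^2\le2\,\mathbb E\big[\|x\|^2\|A^\top e\|^2+\|e\|^2\|Ax\|^2\big].$$
Together with (A.1), this proves global existence and the bound
$$\Psi=O(\sqrt{1+\tau}).\tag{B.3}$$
Taking $K=F$ in (B.2) gives $\|\operatorname{grad}\Phi\|\ge\|F\|/\|W\|$. Therefore
$$-\dot\Delta=4\|\dot W\|^2=\tfrac14\|\operatorname{grad}\Phi\|^2\ge\frac{c\,\|F\|^2}{\sqrt{1+\tau}}.\tag{B.4}$$

### B.2 A lower bound on the excess noise

Samples with $x=0$ or $e=0$ contribute nothing to $\Phi$ or to (5), so we discard them. The span of a random vector means the smallest subspace that contains it almost surely.

Let $\mathcal R$ be the span of $\xi$, and let $\mathcal K$ be the orthogonal complement of the span of $\epsilon$. For $L\ge3$, define $\mathcal R'\subseteq\mathcal R$ in the same way from the samples with $\epsilon\neq0$, and $\mathcal K'\supseteq\mathcal K$ from the samples with $\xi\ne0$. For $L=2$, put $\mathcal R'=\mathcal R$ and $\mathcal K'=\mathcal K$. With $B=\mathbb E[\|e\|^2\xi\xi^\top]$, the definitions give $D_{\rm out}=U[B]_{\mathcal K'}U^\top$ and
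$$\operatorname{range}D_{\rm out}=U(\mathcal R\cap\mathcal K'),\qquad\operatorname{range}D_{\rm in}=V^\top(\mathcal R'+\mathcal K)^\perp.\tag{B.5}$$

**Lemma B.1.** *Let $\beta=[B]_{\mathcal K'}^{1/2}$. Everywhere on $\mathcal M$ we have $\Delta\ge\|H_{L-1}\beta\|^2$, and*
$$\|W_L\|^2\Delta\ge(\operatorname{tr}D_{\rm out}^{1/2})^2,\qquad\|W_1\|^2\Delta\ge(\operatorname{tr}D_{\rm in}^{1/2})^2.$$

*Proof.* Write $H=H_{L-1}$, and let $\Pi$ be the orthogonal projector onto $H\mathcal K'$. Almost surely, either $P_{L-2}x=0$ or $\epsilon\perp\mathcal K'$. In both cases $\Pi g_{L-1}=0$.

Replacing $H$ by $e^{-s\Pi}H$ therefore changes only $g_L$, which becomes $g_Le^{-s\Pi}$. Letting $s\to\infty$ gives
$$\Delta\ge\mathbb E\|g_L\Pi\|^2=\operatorname{tr}(\Pi HBH^\top\Pi)\ge\|\Pi H\beta\|^2=\|H\beta\|^2.$$
The matrix $W_LH\beta=U\beta$ has nuclear norm $\operatorname{tr}D_{\rm out}^{1/2}$, and this is at most $\|W_L\|\,\|H\beta\|$. This proves the bound for $W_L$.

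The bound for $W_1$ follows from the substitution $W_\ell\mapsto W_{L+1-\ell}^\top$, $A\mapsto A^\top$, $x\leftrightarrow e$, which preserves $\Phi$ and exchanges the matrices in (5). ∎

### B.3 Parametrizations with little noise

**Lemma B.2.** *(a) If $D_{\rm out}=0$ and $D_{\rm in}=0$, then $\Phi$ attains its infimum. (b) If the data are regular and $D_{\rm out}\ne0$, then $\kappa\le(\operatorname{tr}D_{\rm out}^{1/2})^2$.*

*Proof.* Choose $U$ so that $\mathcal K=\mathbb R^k\times\{0\}$. Write $\xi=(\xi_1,\xi_2)$ and $\epsilon=(0,\epsilon_2)$, and split $B$ into blocks accordingly. Empty blocks are omitted. By definition, $\mathbb E[\|x\|^2\epsilon_2\epsilon_2^\top]\succ0$. Regularity reads
$$\mathbb E[\|\xi_2\|^2\epsilon_2\epsilon_2^\top]\succ0,\qquad\mathbb E[\|\epsilon_2\|^2\xi_2\xi_2^\top]\succ0.\tag{B.6}$$

We claim that in both cases $\mathcal K'=\mathcal K$ and $B_{22}\succ0$, and that (B.6) holds if $L\ge3$. In case (b) this follows from (B.6). In case (a), (B.5) gives
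$$\dim\mathcal R+\dim\mathcal K'\le q\le\dim\mathcal R'+\dim\mathcal K.$$
Hence $\mathcal R'=\mathcal R$, $\mathcal K'=\mathcal K$ and $\mathcal R\oplus\mathcal K=\mathbb R^q$. The map $\xi\mapsto\xi_2$ is then a bijection from $\mathcal R$ to $\mathbb R^{q-k}$, and the claim follows.

Let $\bar\Phi$ be (B.1) with $\xi,\epsilon,H_\ell$ replaced by $\xi_2,\epsilon_2$ and $\bar H_\ell\in GL(q-k)$. After multiplication by an orthogonal matrix, each $H_\ell$ is upper triangular. If $\bar H_\ell$ is its lower right block, then
$$\|H_\ell\xi\|\ge\|\bar H_\ell\xi_2\|,\qquad\|H_\ell^{-\top}\epsilon\|=\|\bar H_\ell^{-\top}\epsilon_2\|.$$
Thus $\Phi_*\ge\inf\bar\Phi$.

On a sublevel set of $\bar\Phi$, the first term bounds $\bar H_1^{-1}$. The first condition in (B.6) then bounds $\bar H_2^{-1},\dots,\bar H_{L-1}^{-1}$ in turn. Likewise, the last term bounds $\bar H_{L-1}$, and the second condition bounds $\bar H_{L-2},\dots,\bar H_1$. The sublevel sets are therefore compact, and $\bar\Phi$ has a minimizer $(\bar H_\ell)$.

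Put $J=B_{12}B_{22}^{-1}$ and $\zeta=\xi_1-J\xi_2$. Then $B_\star=\mathbb E[\|e\|^2\zeta\zeta^\top]$ is the Schur complement, so $[B]_{\mathcal K}=\operatorname{diag}(B_\star,0)$. For an invertible $Z$ and scalars $s_\ell>0$, take
$$H_\ell=\begin{pmatrix}s_\ell Z&0\\0&\bar H_\ell\end{pmatrix}\begin{pmatrix}I&-J\\0&I\end{pmatrix},\qquad\text{so that}\qquad H_\ell\xi=(s_\ell Z\zeta,\ \bar H_\ell\xi_2).$$
In case (a), $\zeta=0$ almost surely. This point has $\Phi=\min\bar\Phi$ and is a minimizer.

In case (b), take $s_{L-1}=s$ and $s_\ell=s^{3/2}$ for $\ell<L-1$. As $s\to0$,
$$\Phi=\min\bar\Phi+s^2\operatorname{tr}(ZB_\star Z^\top)+O(s^3),\qquad\Psi=s^{-2}\|Z^{-1}\|^2+O(s^{-1}).$$
Hence $\Phi_*=\min\bar\Phi$ and $\kappa\le\|Z^{-1}\|^2\operatorname{tr}(ZB_\star Z^\top)$. Choose $Z=(B_\star+\delta I)^{-1/4}$ and let $\delta\downarrow0$. ∎

## C PROOF OF THEOREM 4.2

### C.1 The convergent case

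Lemma B.2 gives a minimizer $W^*$, with sample gradient $g^*$. The sublevel sets of $\Phi$ need not be compact, so we first prove the global inequality
$$\|F\|^2\ge c\min(\Delta,1)\qquad\text{on }\mathcal M.\tag{C.1}$$

Let $\mathfrak s$ be the space of symmetric tuples $Y$ such that $Y_\ell g_\ell^*=g_\ell^*Y_{\ell-1}$ almost surely for all $\ell$. For $Y\in\mathfrak s$, the tuple $e^{sY}$ fixes $g^*$.

Fix $W$ with $\Delta(W)>0$. The tuples $Q$ that send $g^*$ to $g(W)$ almost surely form a nonempty closed set. Choose one whose polar decomposition $Q=Oe^K$ has the smallest $d=\|K\|$. Then $d>0$. For $Y\in\mathfrak s$, the tuple $Qe^{sY}$ belongs to the same set, so
$$0=\frac d{ds}\Big|_{s=0}\tfrac14\big\|\log(e^{sY}e^{2K}e^{sY})\big\|^2=2\langle K,Y\rangle.$$
Thus $\hat K=K/d$ lies on the unit sphere of $\mathfrak s^\perp$.

Let $\varphi(s)=\Phi(e^{s\hat K}W^*)$. Then $\varphi'(0)=0$, and by compactness of that sphere,
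$$\varphi''(0)=4\sum_\ell\mathbb E\|\hat K_\ell g_\ell^*-g_\ell^*\hat K_{\ell-1}\|^2\ge c.$$
By (Convexity), $\varphi''(s)\ge ce^{-4s}$ for $s\ge0$. Also $\varphi(d)=\Phi(W)$, and $\varphi'(d)\le2\|F(W)\|$ by (B.2). Hence
$$\|F(W)\|\ge c\min(d,1),\qquad\Delta(W)\le d\,\varphi'(d)\le2d\,\|F(W)\|.$$
Considering $d\le1$ and $d>1$ separately gives (C.1).

Along a solution $\Delta$ is nonincreasing, so (B.4) and (C.1) give $\dot\Delta\le-c\Delta/\sqrt{1+\tau}$. Thus $\Delta=O(e^{-c\sqrt\tau})$. By (B.4) and Cauchy–Schwarz, the path has length at most $\frac12\sqrt{\Delta(j)}$ on $[j,j+1]$. These lengths are summable, so $W(\tau)$ converges, and its limit has $\Delta=0$. ∎

### C.2 The divergent case

By Lemma B.1 there is a constant $c_0>0$ with
$$\Psi\Delta\ge c_0\qquad\text{on }\mathcal M.\tag{C.2}$$
In particular, there is no equilibrium.

On $\mathcal M$, both $\Phi$ and $F$ are polynomials in $W$ whose coefficients are moments of the data. We use three standard facts (Bochnak et al., 1998; van den Dries, 1998).

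- Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For large $R$, a semialgebraic function of $R$ is a convergent Puiseux series in $1/R$, with finitely many growing terms, and can be differentiated term by term.

By the last fact, a nonnegative semialgebraic function with lower limit zero at infinity is $O(R^{-\alpha})$ for some $\alpha>0$.

**Step 1: $\|F\|\ge c\Delta$ on $\mathcal M$.** The function $R\mapsto\min_{\|W\|\le R}\Delta$ is semialgebraic and tends to zero, so it decays at least as a power of $R$. Hence there is $p\ge1$ such that, for all large $R$, some $W'$ has $\|W'\|\le R^p$ and $\Delta(W')\le c_0/(2R^2)$.

If $\|W\|\le R$, then (C.2) gives $\Delta(W')\le\Delta(W)/2$. By (Distance), (Convexity) and (B.2),
$$\tfrac12\Delta(W)\le\Delta(W)-\Delta(W')\le2\|K\|\|F(W)\|=O(\log R)\,\|F(W)\|.$$
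The nonincreasing semialgebraic function $\min_{\|W\|\le R}\|F\|/\Delta$ is therefore at least $c/\log R$. If it tended to zero, it would decay as a power of $R$, which is impossible. So it is bounded below by a positive constant.

**Step 2: the exponent.** Fix a solution of (4). Step 1 and (B.4) give $\frac d{d\tau}\Delta^{-1}\ge c/\sqrt{1+\tau}$, so $\Delta=O((1+\tau)^{-1/2})$. Combining this with (B.3) and (C.2), we find a constant $c_1$ such that
$$\Psi\asymp\sqrt{1+\tau},\qquad c_0\le\Psi\Delta\le c_1\tag{C.3}$$
along the solution. Lemma B.1 now gives the assertions about $W_1$ and $W_L$.

**Step 3: a sharp bound on the slope.** Define
$$\rho(W)=\frac{2\Delta}{\|W\|\,\|\operatorname{grad}\Phi\|},$$
which is continuous and bounded by Step 1. For large $R$, the set $\{W\in\mathcal M:\|W\|=R,\ \Psi\Delta\le c_1\}$ is compact. It is nonempty because the solution crosses it. Select semialgebraically a maximizer $w(R)$ of $\rho$ on this set.

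Since $\|w(R)\|=R$, the leading term of the Puiseux expansion of $w$ is $R$ times a unit vector. Since $c_0\le R^2\Delta(w(R))\le c_1$, the leading term of $\Delta(w(R))$ is a positive multiple of $R^{-2}$. So for some $\alpha>0$,
$$\|w'(R)\|=1+O(R^{-\alpha}),\qquad\frac d{dR}\Delta(w(R))=-\frac{2\Delta(w(R))}R\big(1+O(R^{-\alpha})\big).$$
The last derivative is at most $\|\operatorname{grad}\Phi\|\,\|w'\|$ in absolute value. Hence $\rho(w(R))\le1+O(R^{-\alpha})$. By the choice of $w$, the solution satisfies
$$\rho\le1+O(\|W\|^{-\alpha}).\tag{C.4}$$

**Step 4: $\Psi\Delta$ converges.** Parametrize the solution by $\lambda=-\log\Delta$, which increases strictly to infinity. Let $\chi$ be the cosine of the angle between $W$ and $\dot W$. From (4),
$$\frac{d\tau}{d\lambda}=\rho^2\,\Psi\Delta\,e^{2\lambda},\qquad\frac d{d\lambda}\log(\Psi\Delta)=\chi\rho-1.\tag{C.5}$$
By (C.2) and (C.4), we have $\chi\rho\le\rho\le1+r(\lambda)$, where $r$ is a constant multiple of $e^{-\alpha\lambda/2}$. Since $\log(\Psi\Delta)$ is bounded below, the nonnegative function $1+r-\chi\rho$ is integrable. It follows that
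$$\int^\infty\big(|1-\chi\rho|+|1-\rho|\big)\,d\lambda<\infty.\tag{C.6}$$
Thus $\Psi\Delta$ converges to some $\bar\kappa\in[c_0,c_1]$.

Since $\rho$ is bounded, $|\rho^2-1|$ is also integrable. Integrating the first equation of (C.5) and applying dominated convergence gives $\tau e^{-2\lambda}\to\bar\kappa/2$. Therefore
$$2\tau\Delta^2\to\bar\kappa,\qquad\frac{\Psi^2}{2\tau}=\frac{(\Psi\Delta)^2}{2\tau\Delta^2}\to\bar\kappa.$$
This is (7) with $\bar\kappa$ in place of $\kappa$.

**Step 5: $\bar\kappa=\kappa$.** By (6) and (C.2), $c_0\le\kappa\le\bar\kappa$. For the reverse inequality, define
$$\theta(W)=\left\|\frac{\|W\|\operatorname{grad}\Phi}{2\Delta}+\frac W{\|W\|}\right\|.$$
Along the solution, $\theta^2=\rho^{-2}-2\chi/\rho+1$. By (C.6), this tends to zero along a sequence of times tending to infinity. The semialgebraic function
$$R\mapsto\min_{W\in\mathcal M,\ \|W\|=R}\big(\theta+|\Psi\Delta-\bar\kappa|\big)$$
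thus has lower limit zero, and is $O(R^{-\alpha'})$ for some $\alpha'>0$. Let $w_R$ attain this minimum.

Take any $W'\in\mathcal M$ of norm $R$, and let $K$ join $w_R$ to $W'$ as in (Distance). The function
$$s\mapsto\frac{\Delta(e^{sK}w_R)}{\Delta(w_R)}+\frac{\Psi(e^{sK}w_R)}{R^2}$$
is convex. It equals $2$ at $s=0$ and $\Delta(W')/\Delta(w_R)+1$ at $s=1$. By (B.2), its derivative at $0$ has absolute value at most
$$4\,\theta(w_R)\|K\|=O(R^{-\alpha'}\log R).$$
Hence, uniformly over such $W'$,
$$R^2\Delta(W')\ge(1-o(1))\,R^2\Delta(w_R)=\bar\kappa-o(1).$$
This gives $\kappa\ge\bar\kappa$. ∎

## D PROOFS OF THE CONSEQUENCES

### D.1 Proof of Theorem 4.3

Lemmas B.1 and B.2 give $\sqrt\kappa=\operatorname{tr}D_{\rm out}^{1/2}=\operatorname{tr}\beta$. Along a solution, $\kappa\le\|W_L\|^2\Delta\le\Psi\Delta\to\kappa$. Hence $\|W_L\|^2/\Psi\to1$, and the other layers are $o(\tau^{1/4})$.

Put $Y=H_{L-1}^{-1}H_{L-1}^{-\top}/\sqrt{2\tau}$, so that $W_LW_L^\top=\sqrt{2\tau}\,UYU^\top$. By (7) and Lemma B.1,
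$$\operatorname{tr}Y\to\operatorname{tr}\beta,\qquad\operatorname{tr}(\beta Y^{-1}\beta)\le\sqrt{2\tau}\,\Delta\to\operatorname{tr}\beta.$$
It follows that
$$\|Y^{1/2}-Y^{-1/2}\beta\|^2=\operatorname{tr}Y-2\operatorname{tr}\beta+\operatorname{tr}(\beta Y^{-1}\beta)\to0.$$
Multiplying by the bounded matrix $Y^{1/2}$ gives $Y\to\beta$. Since $U\beta^2U^\top=D_{\rm out}$, this proves (8). ∎

### D.2 Proof of Corollary 4.4

Condition on the inputs, any $d_0$ of which are almost surely linearly independent. Let $\Sigma_x$ be their empirical second moment. The matrix $\hat A$ has a density, so the following two statements hold almost surely.

- The singular values of $\hat A\Sigma_x^{1/2}$ are positive and distinct, so Proposition 4.1 applies.
- Its leading right singular vector is not orthogonal to any $\Sigma_x^{-1/2}x_i$, so every $\xi_i$ is nonzero.

We have $A=UU^\top\hat A$, where $U$ contains the leading $q$ left singular vectors. Thus $\epsilon_i=U^\top(\hat Ax_i-y_i)$. The least-squares residuals are the columns of $-E\Pi$, where $E$ is the matrix of label noise and $\Pi$ projects $\mathbb R^n$ onto the kernel of the input matrix. By Gaussianity, $E\Pi$ is independent of $\hat A$.

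The projector $\Pi$ has rank $n-d_0$. It has no zero column, because each input is a linear combination of the others. Conditionally on $\hat A$, each $\epsilon_i$ is therefore a nondegenerate Gaussian vector. Almost surely the $\epsilon_i$ span a space of dimension $\min(q,n-d_0)$, and $\langle\xi_i,\epsilon_i\rangle\ne0$ for every $i$.

Consequently all $\bar e_i$ and $\bar y_i$ are nonzero. Each of the two families spans $\mathcal N$, so the data are regular. Moreover, $\mathcal R'=\mathcal R=\mathbb R^q$, and $\mathcal K'=\mathcal K$ has dimension $\max(0,d_0+q-n)$. By (B.5), $D_{\rm in}=0$, and this dimension is the rank of $D_{\rm out}$. Theorems 4.2 and 4.3 complete the proof. ∎

### D.3 Proof of Proposition 4.5

**The bounds.** Let $a=\max_\ell\|S_\ell\|\|P_{\ell-1}\|$, so that $h\asymp a^2$. Each of these products involves $L-1$ layers, so (B.3) gives the upper bound in (9).

Since $\|S_\ell\|\|P_\ell\|\ge\|A\|$ for all $\ell$,
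$$\|S_\ell\|\le\frac a{\|A\|}\|S_{\ell-1}\|,\qquad\|P_{\ell-1}\|\le\frac a{\|A\|}\|P_\ell\|.$$
Starting from $S_0=P_L=A$, we obtain $\|S_\ell\|=O(a^\ell)$ and $\|P_\ell\|=O(a^{L-\ell})$. The coordinates of Appendix B.1 then give $\|W_\ell\|=O(a^{L-1})$ for every $\ell$. With (7), this proves the lower bound.

In the balanced solutions of Anonymous (2026, equations (8) and (9)), the singular values are of order $\tau^{1/4}$ in the last layer and $\tau^{-1/[4(L-1)]}$ in the others. Thus $a\asymp\tau^{1/[4(L-1)]}$, and the lower rate is attained.

**The example.** For the samples (10),
$$L\Phi=\sum_{\ell=1}^L\sum_{i=1}^{L-1}\|P_{\ell-1}u_i\|^2\,\|S_\ell^\top u_{i+1}\|^2>0.$$
Let $W_\ell$ be diagonal, with $s^{1-L}$ in position $\ell$ and $s$ in every other position. The product is $I$, and every term of the sum equals $s^{-2}$. Hence $\Phi_*=0$ and the infimum is not attained. By Theorem 4.2, every solution has $\Phi=O(\tau^{-1/2})$.

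At any point of $\mathcal M$ we have $\langle S_\ell^\top u_{i+1},P_\ell u_{i+1}\rangle=1$. By Cauchy–Schwarz,
$$\|P_{\ell-1}u_i\|\le\sqrt{L\Phi}\;\|P_\ell u_{i+1}\|\qquad(1\le\ell\le L,\ 1\le i<L).$$
Iterate this $L-1$ times, once from $P_1u_1$ and once from $P_0u_1$. This gives
$$\|W_1u_1\|\le(L\Phi)^{(L-1)/2},\qquad\|P_{L-1}u_L\|\ge(L\Phi)^{-(L-1)/2}.$$
Since $S_1=W_1^{-1}$, both $\|W_L\cdots W_2\|$ and $\|W_{L-1}\cdots W_1\|$ are at least $c\,\tau^{(L-1)/4}$. Every factor is $O(\tau^{1/4})$, so every factor is of order $\tau^{1/4}$. Finally, $h\ge c\|S_1\|^2\ge c\,\tau^{(L-1)/2}$. ∎

## E PROOF OF PROPOSITION 4.1

Let $\mathcal L_1,\dots,\mathcal L_n$ be the sample losses $\frac12\|Mx_i-y_i\|^2$, and let $\mathcal L$ be their mean. Extend $\Phi$ off $\mathcal M$ as $\frac1n\sum_i\|\nabla\mathcal L_i\|^2$.

**The Hessian is positive normal to $\mathcal M$.** In singular-vector coordinates, write $\hat A\Sigma_x^{1/2}=\operatorname{diag}(\Lambda,\Lambda')$ with $\Lambda$ of size $q$. A rank-$q$ matrix $M$ near $A$ has the form
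$$M\Sigma_x^{1/2}=\begin{pmatrix}\Lambda+X&Y\\Z&Z(\Lambda+X)^{-1}Y\end{pmatrix}.$$
Up to a constant and cubic terms, twice its loss is
$$\|X\|^2+\|Y\|^2+\|Z\|^2-2\langle\Lambda',Z\Lambda^{-1}Y\rangle.$$
The last term is at most $2(\sigma_{q+1}/\sigma_q)\|Y\|\|Z\|$ in absolute value, so this form is positive definite. Variations of $W_1$ and $W_L$ span the tangent space of the rank-$q$ matrices at $A$. Hence, on $\mathcal M$, the Hessian $\nabla^2\mathcal L$ is positive semidefinite and its kernel is exactly the tangent space of $\mathcal M$.

**One epoch.** Stop the iteration when it leaves a small compact neighborhood of the flow path on $[0,T]$, on which the nearest-point projection $\pi$ onto $\mathcal M$ is smooth. All estimates below are uniform on this neighborhood. An epoch with permutation $\sigma$ sends $w$ to
$$w^+=w-n\eta\nabla\mathcal L(w)+\eta^2b_\sigma(w)+O(\eta^3),\qquad b_\sigma=\sum_{j<i}\nabla^2\mathcal L_{\sigma(i)}\nabla\mathcal L_{\sigma(j)}.$$
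On $\mathcal M$ the sample gradients sum to zero. Averaging over $\sigma$ therefore gives
$$\mathbb Eb_\sigma=\tfrac12\sum_{i\ne j}\nabla^2\mathcal L_i\nabla\mathcal L_j=-\tfrac12\sum_i\nabla^2\mathcal L_i\nabla\mathcal L_i=-\tfrac n4\nabla\Phi.$$

Write $m=\pi(w)$ and $\nu=w-m$. Then $\nabla\mathcal L(w)=\nabla^2\mathcal L(m)\nu+O(\|\nu\|^2)$, so
$$\operatorname{dist}(w^+,\mathcal M)\le\|w^+-m\|\le(1-c\eta)\|\nu\|+O(\eta^2).$$
By induction, $\nu=O(\eta)$ at every epoch, and hence $w^+-w=O(\eta^2)$. Let $\Pi_m$ be the tangent projector at $m$. Since $D\pi(w)=\Pi_m+O(\eta)$ and $\Pi_m\nabla^2\mathcal L(m)=0$,
$$\pi(w^+)-m=\eta^2\Pi_mb_\sigma(m)+O(\eta^3)=-\tfrac{n\eta^2}4\operatorname{grad}\Phi(m)+\eta^2\omega+O(\eta^3),$$
where $\omega$ is a bounded martingale difference.

**Comparison with the flow.** This is an Euler step of size $n\eta^2$ for (4), with two error terms. There are $O(\eta^{-2})$ epochs, so the remainders sum to $O(\eta)$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\eta$ all partial sums of the terms $\eta^2\omega$ are $O(\eta\sqrt{\log(1/\eta)})$.

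On this event, the discrete Gronwall inequality gives the same bound for the distance between $m$ and the flow. The weights move by $O(\eta)$ within an epoch, so the bound holds at every step. For small $\eta$, the iterates therefore do not leave the neighborhood before step $T/\eta^2$, and the stopping has no effect. ∎
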